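\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem,bm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Os}{\mathrm{O}_*}
\newcommand{\bff}{\bm{f}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bN}{\bm{N}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bzero}{\bm{0}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bPsi}{\bm{\Psi}}
\newcommand{\bXi}{\bm{\Xi}}
\newcommand{\btheta}{{\bm{\theta}}}
\newcommand{\tth}{\widetilde{\btheta}}
\newcommand{\hth}{\widehat{\btheta}}
\newcommand{\cF}{\mathcal{F}}
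\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\stoch}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\distr}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Cor}[Lem]{Corollary.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Exactly unbiased and asymptotically efficient estimation}\\[2mm]
{\bfseries\Large of mean reversion in Heston and related models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We show that all drift parameters of a Heston model, including the speed of mean reversion, have exactly unbiased estimators on every fixed time interval. The estimators are explicit and have finite moments of all orders. In the subcritical case they attain the Cram\'er--Rao bound asymptotically. In the critical case they attain it for the intercepts and have the optimal rate for the slopes. In the supercritical case the mixed normal bound is attained without bias when the intercepts are known. The efficiency results assume the Feller condition. The existence result does not, and it holds for a large class of non-negative processes with affine drift and unspecified volatility. For the Vasicek model, in contrast, we prove that no unbiased estimator of mean reversion has finite variance.
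\end{abstract}

\section{Introduction}

The speed of mean reversion of an interest rate or of a volatility is hard to estimate, because the usual estimators have a bias that can exceed the parameter itself, see Phillips and Yu \cite{PhiYu}.

Our main example is the Heston model \cite{Hes}
\begin{equation}\label{Heston}
 \begin{cases}
  \dd Y_t=(a-bY_t)\,\dd t+\sigma_1\sqrt{Y_t}\,\dd W_t,\\
  \dd X_t=(\alpha-\beta Y_t)\,\dd t
   +\sigma_2\sqrt{Y_t}\bigl(\varrho\,\dd W_t+\sqrt{1-\varrho^2}\,\dd B_t\bigr),
 \end{cases}
\end{equation}
observed continuously on $[0,T]$. Here $W$ and $B$ are independent Wiener processes. The constants $\sigma_1,\sigma_2>0$ and $\varrho\in(-1,1)$ and the initial value, with $Y_0=y_0>0$, are fixed. The parameter is $\btheta=(a,\alpha,b,\beta)^\top\in\Theta:=(0,\infty)\times\RR^3$. The model is called subcritical, critical or supercritical according as $b>0$, $b=0$ or $b<0$. We ask whether $\btheta$ can be estimated with no bias at all, and at what cost in efficiency.

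The first order theory is well understood for $a>\sigma_1^2/2$. Overbeck \cite{Ove} treated the Cox--Ingersoll--Ross (CIR) process $Y$, and Barczy and Pap \cite{BarPap} found the limit laws of the maximum likelihood estimator (MLE) of $\btheta$. Benke and Pap \cite{BenPap}, whose paper is our starting point, obtained efficiency bounds in three situations: for $\btheta$ when $b>0$, for $(a,\alpha)$ when $b=0$ and $\beta$ are known, and for $(b,\beta)$ when $b<0$ and $(a,\alpha)$ is known. For later results on discretely observed CIR processes, see Ben Alaya et al.\ \cite{BKT} and Ning \cite{Ning}.

This theory does not address the bias, whose study goes back to Hurwicz \cite{Hur} and Kendall \cite{Ken}. For the mean reversion of Vasicek and CIR processes the bias has order $1/T$, see Tang and Chen \cite{TanChe} and Yu \cite{Yu}. Near criticality this is also the order of the standard deviation. Correlated noise passes the bias on to $\beta$, as in Stambaugh \cite{Sta}. The known remedies are approximate: the jackknife \cite{PhiYu}, the bootstrap \cite{TanChe}, and the numerical, nearly unbiased estimators of M\"uller and Wang \cite{MulWan}. Sequential estimators of a scalar drift parameter are exactly unbiased, but their observation time is unbounded, see Liptser and Shiryaev \cite[Chapter 17]{LipShi}. We know of no earlier exactly unbiased estimator of $b$ on a fixed interval when $a$ is unknown.

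We construct such an estimator for a class of non-negative processes with affine drift (see Theorem \ref{Thm_exist}). The class contains \eqref{Heston} for all $\btheta\in\Theta$. It also contains the models
\begin{equation}\label{CKLS}
 \dd Y_t=(a-bY_t)\,\dd t+\sigma Y_t^\gamma\,\dd W_t
\end{equation}
of Chan et al.\ \cite{CKLS} for all $\gamma\geq1/2$, $a>0$ and $b\in\RR$. For $\gamma=0$, the Vasicek model, no such estimator exists (see Theorem \ref{Thm_Vasicek}).

For the Heston model we then refine the construction (see Theorem \ref{Thm_unbiased}). A single estimator, unbiased on the whole of $\Theta$, attains the first two bounds of \cite{BenPap} with convergence of all moments, and it estimates $(b,\beta)$ at rate $T$ in the critical case (see Theorems \ref{Thm_sub} and \ref{Thm_crit}). The third bound is attained by a simpler unbiased estimator (see Theorem \ref{Thm_super}). For $b<0$ and unknown $a$ we obtain efficiency only in a weaker sense (see Remark \ref{Rem_super}). The constants are not optimized, and we make no claim about numerical performance for small $T$.

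The construction is a trading strategy in $Y$ with a sure gain. It is related to the arbitrage in Bessel processes found by Delbaen and Schachermayer \cite{DelSch}. Feedback with a gain that explodes at the terminal time is known from control theory, see Song et al.\ \cite{Song}. Andrews and Armstrong \cite{AndArm} showed, in a different problem and by a different method, that a sign restriction can make unbiased estimation possible.

\section{Exact instruments}\label{sec_instr}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_q$ for the norm of $L^q(\PP)$, $\bI_2$ for the unit matrix and $\otimes$ for the Kronecker product. The constant $C$ may change from line to line. BDG stands for the Burkholder--Davis--Gundy inequality.

Let $\bZ=(Y,X)^\top$ be a continuous process with a non-random initial value, adapted to a filtration $(\cF_t)$ that satisfies the usual conditions. Suppose that
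\begin{equation}\label{model}
 \dd Y_t=(a-bY_t)\,\dd t+\dd N^{(1)}_t,\qquad
 \dd X_t=(\alpha-\beta Y_t)\,\dd t+\dd N^{(2)}_t,
\end{equation}
where $\bN=(N^{(1)},N^{(2)})^\top$ is a continuous local martingale with $\bN_0=\bzero$. If only $Y$ is of interest, take $X=0$. With $\bff_t:=(1,-Y_t)^\top$, the system reads $\dd\bZ_t=(\bff_t^\top\otimes\bI_2)\btheta\,\dd t+\dd\bN_t$.

\begin{Def}
An instrument on $[0,T]$ is a non-anticipative $\RR^2$-valued functional $(\bphi_t)_{t\in[0,T)}$ of $Y$ that has c\`adl\`ag paths and does not involve $\btheta$. It is exact for the process $\bZ$ if
\begin{equation}\label{exact}
 \int_0^T\bphi_t\bff_t^\top\,\dd t=\bI_2\qquad\text{almost surely,}
\end{equation}
with an absolutely convergent integral, and if $\int_0^T\|\bphi_t\|^2\,\dd\langle N^{(i)}\rangle_t$, $i=1,2$, have finite moments of all orders.
\end{Def}

\begin{Lem}\label{Lem_unbiased}
If $\bphi$ is exact, then $\int_0^T\bphi_t\otimes\dd\bZ_t$ has mean $\btheta$ and finite moments of all orders.
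\end{Lem}

\noindent{\bf Proof.}
By \eqref{exact}, the integral equals $\btheta+\int_0^T\bphi_t\otimes\dd\bN_t$. By BDG, the last term is the terminal value of a martingale that is bounded in every $L^q$.
\proofend

\medskip

The integral is a statistic. Indeed, on compact subsets of $[0,T)$ it can be computed from the path without reference to the law (Karandikar \cite{Kar}), and it converges almost surely at $T$.

The residual of an instrument is
\[
 \bR_t:=\bI_2-\int_0^t\bphi_u\bff_u^\top\,\dd u .
\]
Let $(r_1,r_2)$ be a row of $\bR$ and let $\phi$ be the corresponding coordinate of $\bphi$. Then $\dot r_1=-\phi$ and $\dot r_2=\phi Y$, so that
\begin{equation}\label{wealth}
 M:=Yr_1+r_2\qquad\text{satisfies}\qquad\dd M_t=r_{1,t}\,\dd Y_t .
\end{equation}

\begin{Rem}
For the second row we have $M_0=1$, and \eqref{exact} forces $M_T=0$. Thus holding $-r_1$ units of $Y$ gains exactly $1$. Moreover, the position must be absolutely continuous, and it must vanish at both ends of the interval. In the next section we let $r_1$ track $-\pi M$, where $\pi$ is a deterministic function that explodes at the terminal time.
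\end{Rem}

\section{Unbiased estimators for non-negative processes}

Fix $c>0$ and $m\geq1$. We say that a process \eqref{model} belongs to the class $\mathcal{P}(c,m)$ if $Y\geq0$, $a>0$, $\dd\langle N^{(i)}\rangle_t=v^{(i)}_t\,\dd t$, and, for some constant $C_0\geq1$,
\begin{equation}\label{class}
 v^{(1)}_t\geq c\,Y_t\min\bigl\{1,(Y_t/C_0)^{m-1}\bigr\},\qquad
 v^{(1)}_t+v^{(2)}_t\leq C_0(1+Y_t)^m .
\end{equation}
For $m=1$ the first condition reads $v^{(1)}_t\geq cY_t$. The process need not be Markov, and nothing else is assumed about the volatilities or their correlation. The model \eqref{Heston} belongs to $\mathcal{P}(\sigma_1^2,1)$. The model \eqref{CKLS} with $\gamma\geq1/2$ and $a>0$ belongs to $\mathcal{P}(\sigma^2,2\gamma)$.

\begin{Thm}\label{Thm_exist}
For all $T>0$, $c>0$ and $m\geq1$ there is an instrument on $[0,T]$ that is exact for every process in $\mathcal{P}(c,m)$. Consequently, one statistic is an unbiased estimator of $(a,\alpha,b,\beta)$, with finite moments of all orders, throughout $\mathcal{P}(c,m)$.
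\end{Thm}

First let $T=c=1$. For $t\in[0,1)$ put
\[
 \pi_t:=\frac{4(m+1)}{(1-t)^{m+1}},\qquad k_t:=\pi_t^3(1+Y_t)^{m+1},
\]
and define the instrument $\bpsi=\bpsi(Y)$ together with its residual by
\begin{equation}\label{feedback}
 \bpsi_t:=k_t\bR_t\begin{bmatrix}1+\pi_tY_t\\ \pi_t\end{bmatrix},\qquad
 \dot\bR_t=-\bpsi_t\bff_t^\top,\qquad\bR_0=\bI_2 .
\end{equation}
For each path of $Y$ this is a linear differential equation with continuous coefficients, so it has a unique solution on $[0,1)$. Note that
\begin{equation}\label{pi}
 \pi_t\geq8(1-t)^{-2},\qquad\dot\pi_t\leq\pi_t^2/4,\qquad
 \dot\pi_t\leq C\pi_t^{1+1/(m+1)} .
\end{equation}

\begin{Lem}\label{Lem_key}
Let $\bZ$ belong to $\mathcal{P}(1,m)$, and let $q\geq1$ and $j\geq0$.
\begin{enumerate}
\item[{\rm(i)}] We have $\bR_t\stoch\bzero$ as $t\uparrow1$, and
\begin{equation}\label{sup}
 \sup_{t<1}\EE\bigl((1+Y_t)^j\|\bpsi_t\|^q\bigr)<\infty .
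\end{equation}
For fixed $a,m,C_0,q,j$, the bound is uniform over bounded sets of $(b,Y_0)$.
\item[{\rm(ii)}] If $m=1$, $v^{(1)}=Y$ and $b\geq0$, then the supremum in \eqref{sup} is at most $C\ee^{C\sqrt b}$, where $C$ depends only on $a,q,j$ and an upper bound for $Y_0$.
\end{enumerate}
\end{Lem}

\noindent{\bf Proof.}
We may assume that $q$ is an even integer with $q\geq4$. Write $v:=v^{(1)}$ and $\mu:=a-bY$, and drop the time index.

\smallskip

{\em Step 1: a Lyapunov function.}
Fix a row $(r_1,r_2)$ of $\bR$, let $M$ be as in \eqref{wealth}, and put $D:=M+r_1/\pi$. The corresponding coordinate of $\bpsi$ is $k\pi D$, and $r_1=\pi(D-M)$. Hence
\[
 \dd M=\pi(D-M)\,\dd Y,\qquad
 \dd D=\pi(D-M)\,\dd Y-kD\,\dd t-\frac{\dot\pi}{\pi}(D-M)\,\dd t .
\]
For $U:=M^q+D^q$, It\^o's formula gives
\[
 \dd U=q\pi P_1\,\dd Y
 +\Bigl(\frac{q(q-1)}2\pi^2vP_2-q\frac{\dot\pi}{\pi}P_3-qkD^q\Bigr)\dd t,
\]
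where
\begin{gather*}
 P_1=(M^{q-1}+D^{q-1})(D-M),\qquad P_2=(M^{q-2}+D^{q-2})(D-M)^2,\\
 P_3=D^{q-1}(D-M).
\end{gather*}
The polynomials $P_1+U$, $P_2-U$ and $P_3$ are homogeneous of degree $q$ and divisible by $D$. So their absolute values are bounded by a multiple of $\Gamma:=|D|U^{1-1/q}$. Note that $\Gamma\leq U$.

For $\lambda>0$ put $V^\lambda:=\ee^{\lambda\pi Y}U$. By the product rule and $\dot\pi/\pi\leq\pi/4$, the drift of $V^\lambda$ is at most
\begin{equation}\label{drift}
 \ee^{\lambda\pi Y}\bigl(Q_1U+C_qQ_2\Gamma-qkD^q\bigr),
\end{equation}
where $C_q$ depends only on $q$, and
\begin{align*}
 Q_1&:=(\lambda-q)\pi\mu+\lambda\dot\pi Y+\tfrac12\bigl((\lambda-q)^2-q\bigr)\pi^2v,\\
 Q_2&:=\pi|\mu|+\pi+(1+\lambda)\pi^2v .
\end{align*}

{\em Step 2: the drift is negative near $t=1$.}
Let $\delta:=1/(1+|b|)$, $\lambda:=q-\delta$ and $\Lambda:=\pi+\pi^2v$. Since $q\geq4$ and $\delta\leq1$,
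\begin{equation}\label{Q1}
 Q_1\leq-\delta a\pi+(\delta|b|\pi+q\dot\pi)Y-\frac{3q}8\pi^2v .
\end{equation}
Suppose that $v\geq Y$. Then $\delta|b|\leq\pi/4$ and \eqref{pi} show that the middle term of \eqref{Q1} is at most $\frac{5q}{16}\pi^2v$.

Suppose that $v<Y$. Then \eqref{class} gives $Y\leq C_0$ and $v\geq C_0^{1-m}Y^m$. The inequality $x\leq1+x^m$ with $x=\pi^{1/m}Y$ yields
\[
 \pi^{1+1/m}Y\leq\pi+\pi^2Y^m\leq C\Lambda .
\]
By \eqref{pi}, the middle term is at most $C\pi^{1+1/(m+1)}Y$. This is at most $C\pi^{-1/(m(m+1))}\Lambda$, and it is bounded when $\pi$ is bounded. So it is at most $\varepsilon\Lambda+C_\varepsilon$ for every $\varepsilon>0$.

As $a>0$, in both cases we obtain $Q_1\leq C-2c_1\Lambda$ with a constant $c_1>0$. Next, $Y\leq C_0+v$ implies $Q_2\leq C\Lambda$. By Young's inequality,
\[
 C_qQ_2\Gamma\leq c_1\Lambda U+C_1\Lambda D^q
\]
with a constant $C_1$. Finally, $\Lambda\leq2C_0\pi^2(1+Y)^m$. Hence $C_1\Lambda-qk$ is negative when $\pi(1+Y)>2C_0C_1$, and it is bounded otherwise. Since $D^q\leq U$, the expression \eqref{drift} is at most $(C-c_1\pi)V^\lambda$.

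\smallskip

{\em Step 3: proof of {\rm(i)}.}
By Step 2, $V^\lambda_t\exp\{\int_0^t(c_1\pi_u-C)\,\dd u\}$ is a non-negative local supermartingale on $[0,1)$, hence a supermartingale. Therefore
\begin{equation}\label{decay}
 \EE V^\lambda_t\leq C\exp\Bigl\{-c_1\int_{t_1}^t\pi_u\,\dd u\Bigr\}\EE V^\lambda_{t_1},
 \qquad0\leq t_1\leq t<1 .
\end{equation}
We now use $Y\geq0$, which gives $V^\lambda\geq\ee^YU$. The numbers $|k\pi D|$, $|r_1|$ and $|r_2|$ are all at most $C\pi^4(1+Y)^{m+1}U^{1/q}$. Thus
\begin{equation}\label{domin}
 (1+Y)^j\bigl(|k\pi D|^q+|r_1|^q+|r_2|^q\bigr)\leq C\pi^{4q}V^\lambda .
\end{equation}
Take $t_1=0$ in \eqref{decay}. By \eqref{pi}, the mean of \eqref{domin} is at most $C\pi_t^{4q}\ee^{-8c_1/(1-t)}V_0^\lambda$. This is bounded, and it tends to $0$ as $t\uparrow1$. All the constants are uniform over bounded sets of $(b,Y_0)$.

\smallskip

{\em Step 4: proof of {\rm(ii)}.}
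Use \eqref{drift} with $\lambda_1:=q+C_q+1$. Since $\Gamma\leq U$, $|\mu|\leq a+bY$ and $v=Y$, the drift of $V^{\lambda_1}$ is at most
\[
 \bigl(A\pi+\pi Y(A\pi-b)\bigr)V^{\lambda_1},
\]
where $A\geq1$ depends only on $a$ and $q$. Let $t_1:=\inf\{t\geq0:A\pi_t\geq b\}$. Here $\pi_t=8(1-t)^{-2}$, so $\int_0^{t_1}\pi_u\,\dd u\leq\sqrt{8b}$. Hence $\EE V^{\lambda_1}_t\leq C\ee^{C\sqrt b}$ for $t\leq t_1$.

On $[t_1,1)$ we have $b\leq A\pi$, and we repeat Step 2 with $\delta:=1/(4A)$. Only the case $v\geq Y$ occurs. In that case $b$ entered only through the inequalities $\delta b\leq\pi/4$ and $Q_2\leq C\Lambda$. Both now hold with constants free of $b$. So \eqref{decay} holds for this $t_1$ with constants free of $b$, and we also have $V^\lambda\leq V^{\lambda_1}$. Since $1/(1-t_1)\leq1+\sqrt b$, we conclude that
\[
 \EE V^\lambda_t\leq C\ee^{C\sqrt b}\,\ee^{-8c_1/(1-t)},\qquad t<1 .
\]
Now \eqref{domin} gives (ii).
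\proofend

\medskip

\noindent{\bf Proof of Theorem \ref{Thm_exist}.}
Let $T=c=1$. By \eqref{sup}, the integral in \eqref{exact} converges absolutely for $\bpsi$. It equals $\bI_2$ because $\bR_t\stoch\bzero$. The moment condition follows from \eqref{class}, \eqref{sup} and Jensen's inequality.

In general, $\bZ'_u:=\bZ_{Tu}/(cT)$, $u\in[0,1]$, belongs to $\mathcal{P}(1,m)$. Put
\[
 \bphi_t:=T^{-1}\diag\bigl(1,(cT)^{-1}\bigr)\,\bpsi_{t/T}(Y').
\]
Since $\bff_t^\top=(1,-Y'_{t/T})\diag(1,cT)$, this instrument is exact. Lemma \ref{Lem_unbiased} completes the proof.
\proofend

\section{Obstructions to unbiased estimation}

The next two results explain the hypotheses $Y\geq0$ and $a>0$. Their proofs use the classical fact that a linear relation among likelihoods is inherited by every estimable function, see Barankin \cite{Bar}. We consider \eqref{CKLS} on $[0,T]$ with $Y_0=y_0$ and, after rescaling, $\sigma=1$. The law of $Y$ is denoted by $\PP_{a,b}$.

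\begin{Thm}\label{Thm_Vasicek}
Let $\gamma=0$ and $p>1$, and let $O\subset\RR^2$ be an open set whose closure contains the origin. Then no statistic $g$ satisfies $\EE_{a,b}|g|^p<\infty$ and $\EE_{a,b}\,g=b$ for all $(a,b)\in O$.
\end{Thm}

\noindent{\bf Proof.}
Put $w:=Y_T-y_0$. The density of $\PP_{a,b}$ with respect to the Wiener measure $\PP_{0,0}$ is
\[
 L_{a,b}=\exp\Bigl\{aw-\frac b2(w^2+2y_0w-T)-\frac12\int_0^T(a-bY_t)^2\,\dd t\Bigr\}.
\]
At the origin we have $\partial_aL=w$, $\partial_a^2L=w^2-T$ and $2\partial_bL=T-w^2-2y_0w$. Hence
\begin{equation}\label{relation}
 \partial_a^2L+2y_0\,\partial_aL+2\,\partial_bL=0\qquad\text{at $(a,b)=(0,0)$.}
\end{equation}
Further, $\log L_{a,b}$ is a polynomial in $(a,b)$ without constant term. Its coefficients are bounded by $C(1+\max_{t\leq T}Y_t^2)$, which has a finite exponential moment under $\PP_{0,0}$.

Suppose that $g$ exists, and let $1<p'<p$. For $(a,b)\in O$ close enough to the origin, H\"older's inequality gives
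\[
 \EE_{0,0}|g|^{p'}\leq\bigl(\EE_{a,b}|g|^p\bigr)^{p'/p}
 \bigl(\EE_{0,0}L_{a,b}^{-p'/(p-p')}\bigr)^{1-p'/p}<\infty .
\]
Consequently $F(a,b):=\EE_{0,0}(gL_{a,b})$ is smooth near the origin, and it may be differentiated under the expectation. Since $F(a,b)=b$ on $O$, continuity gives $\partial_aF=\partial_a^2F=0$ and $\partial_bF=1$ at the origin. This contradicts \eqref{relation}.
\proofend

\medskip

Theorems \ref{Thm_exist} and \ref{Thm_Vasicek} give the following dichotomy.

\begin{Cor}
Consider the model \eqref{CKLS} with $\gamma\in\{0\}\cup[1/2,\infty)$ and unknown $a,b>0$, observed on a fixed interval. An unbiased estimator of $b$ with finite variance exists if and only if $\gamma\neq0$.
\end{Cor}

\begin{Pro}
Let $\gamma=1/2$ and $y_0>0$. If $\EE_{a,b}\,g=b$ and $\EE_{a,b}\,g^2<\infty$ for all $a>0$ and $b\geq0$, then
\[
 \liminf_{a\downarrow0}\,a\Var_{a,0}(g)\geq2T^{-2}\ee^{2y_0/T}.
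\]
\end{Pro}

\noindent{\bf Proof.}
By Girsanov's theorem,
\begin{equation}\label{density}
 \frac{\dd\PP_{a,b}}{\dd\PP_{a,0}}
 =\exp\Bigl\{-b(Y_T-y_0-aT)-\frac{b^2}2\int_0^TY_t\,\dd t\Bigr\}.
\end{equation}
Differentiating $\EE_{a,b}\,g=b$ at $b=0$ from the right, we get $\EE_{a,0}(gY_T)=-1$.

Let $A:=\{\min_{t\leq T}Y_t>0\}$ and $K:=\int_0^TY_t^{-1}\,\dd t$. We use two facts about the squared Bessel process $4Y$ for $a<1/2$, see G\"oing-Jaeschke and Yor \cite{GoiYor}. First, the restriction of $\PP_{a,0}$ to $A$ has density $(Y_T/y_0)^{a-1}\ee^{a(1-a)K/2}$ with respect to $\PP_{1,0}$. Second, the first zero of $Y$ is distributed as $2y_0/\eta$, where $\eta$ is a gamma variable with shape $1-2a$ and scale $1$.

Under $\PP_{1,0}$ the variable $K$ has a finite exponential moment, by Lemma \ref{Lem_CIR}(ii). So the first fact and dominated convergence give
\[
 \EE_{a,0}(gY_T\mathbf{1}_A)
 =y_0\EE_{1,0}\bigl(g\,(Y_T/y_0)^a\ee^{a(1-a)K/2}\bigr)\to y_0\EE_{1,0}\,g=0
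\]
as $a\downarrow0$. Thus $\EE_{a,0}(gY_T\mathbf{1}_{A^c})\to-1$. The second fact gives $\PP_{a,0}(A^c)\to\ee^{-2y_0/T}$. Started from $0$, the process has second moment $a(a+\frac12)t^2$ at time $t$. By the strong Markov property,
\[
 \EE_{a,0}(Y_T^2\mathbf{1}_{A^c})\leq a\bigl(a+\tfrac12\bigr)T^2\,\PP_{a,0}(A^c).
\]
The Cauchy--Schwarz inequality completes the proof.
\proofend

\section{Heston models}

From now on we consider \eqref{Heston}. Replacing $Y$ by $Y/\sigma_1^2$ changes $\btheta$ linearly, so we assume that $\sigma_1=1$. Then $\dd\langle\bN\rangle_t=Y_t\bS\,\dd t$, where
\[
 \bS:=\begin{bmatrix}1&\varrho\sigma_2\\ \varrho\sigma_2&\sigma_2^2\end{bmatrix}.
\]
Put $\nu:=a-1/2$, $K(u,w):=\int_u^wY_t^{-1}\,\dd t$, and
\[
 \bG(u,w):=\int_u^w\frac{\bff_t\bff_t^\top}{Y_t}\,\dd t,\qquad
 \bPsi(u,w):=\int_u^w\frac{\bff_t}{Y_t}\otimes\dd\bN_t .
\]
For $\nu>0$ the martingale $\bPsi(0,\cdot)$ has quadratic variation $\bG(0,\cdot)\otimes\bS$. By \cite[Corollary 6.2]{BenPap}, the log-likelihood is quadratic, with score $(\bI_2\otimes\bS^{-1})\bPsi(0,T)$ and observed information $\bG(0,T)\otimes\bS^{-1}$. So the MLE $\hth_T$ and the Cram\'er--Rao bound $\cI_T^{-1}$ satisfy
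\begin{equation}\label{MLE}
 \hth_T-\btheta=\bigl(\bG(0,T)^{-1}\otimes\bI_2\bigr)\bPsi(0,T),\qquad
 \cI_T^{-1}=\bigl(\EE\bG(0,T)\bigr)^{-1}\otimes\bS .
\end{equation}

The MLE uses the weights $\bG(0,T)^{-1}\bff_t/Y_t$. They satisfy \eqref{exact}, but they anticipate, and this causes the bias. We replace $\bG(0,T)^{-1}$ by a forecast, in the spirit of Le Cam's one-step method, and remove the remaining residual with \eqref{feedback}.

Let $T\geq27$; shorter intervals are covered by Theorem \ref{Thm_exist}. Put
\[
 L:=\log T,\qquad t_0:=\ee^{\sqrt L},\qquad n:=T^{2/3},
\]
so that $t_0\leq n\leq T/3$, and put
\[
 \tau:=\inf\bigl\{t\geq0:Y_t\geq\min\{T-1-t,\;T/L^2\}\bigr\},\qquad s:=T-\tau .
\]
Then $1\leq s\leq T$ and $Y_\tau/s\leq\max\{1,y_0\}$.

For $t<\tau$, let $\bphi_t:=\bH_t\bff_t/Y_t$ if $K(0,t)<T^2$, and let $\bphi_t:=\bzero$ otherwise. This makes sense for all $a>0$, because It\^o's formula for $\log Y$ shows that $K(0,\cdot)$ diverges at the first zero of $Y$. The matrix $\bH_t$ vanishes for $t<t_0$. For $t\geq t_0$ it depends on the event
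\[
 E_T:=\Bigl\{\max_{t\leq t_0}Y_t<\sqrt{t_0}\Bigr\},
\]
which indicates subcriticality.
\begin{itemize}
\item On $E_T$, let $\bP:=n\bG(0,n)^{-1}$ if this matrix exists and has norm at most $T$, and let $\bP:=\bzero$ otherwise. Put
\[
 \bH_t:=\begin{cases}
 \bzero,&t<n,\\
 \bP/(T-2n),&n\leq t<T-n,\\
 \bR_{T-n}\bP/n,&t\geq T-n,
 \end{cases}
\]
where $\bR$ is the residual of $\bphi$.
\item Outside $E_T$, let $\kappa:=\max\{1,(1-L^{-1/8})\sqrt L\,K(0,t_0)\}$. Put $\bH_t:=\diag(1/\kappa,0)$ as long as $K(t_0,t)<\kappa$, and $\bH_t:=\bzero$ afterwards.
\end{itemize}
For $\tau\leq t<T$, let $\bpsi$ be given by \eqref{feedback} with $m=1$, and put
\[
 \bphi_t:=s^{-1}\bR_\tau\diag(1,s^{-1})\,\bpsi_{(t-\tau)/s}(Y'),\qquad
 Y'_u:=Y_{\tau+su}/s .
\]
Our estimator is
\[
 \tth_T=(\widetilde a_T,\widetilde\alpha_T,\widetilde b_T,\widetilde\beta_T)^\top
 :=\int_0^T\bphi_t\otimes\dd\bZ_t .
\]

\begin{Thm}\label{Thm_unbiased}
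For every $\btheta\in\Theta$, the estimator $\tth_T$ has mean $\btheta$ and finite moments of all orders.
\end{Thm}

\noindent{\bf Proof.}
Before $\tau$ we have $Y_t<T$. So the integral of $\|\bff_t\|^2/Y_t$ over $\{t<\tau:K(0,t)<T^2\}$ is at most $2T^2$. It follows that $\|\bH_t\|\leq CT^3$ for $t<\tau$, and
\begin{equation}\label{crude}
 \|\bR_\tau\|\leq CT^5,\qquad\int_0^\tau\|\bphi_t\|^2Y_t\,\dd t\leq CT^8 .
\end{equation}
Given $\cF_\tau$, the process $\bZ_{\tau+su}/s$, $u\in[0,1]$, is a Heston process with parameter $(a,\alpha,bs,\beta s)$. Both $bs$ and $Y'_0$ are bounded. By Lemma \ref{Lem_key}(i) and the scaling in the proof of Theorem \ref{Thm_exist}, we have $\int_\tau^T\bphi_t\bff_t^\top\,\dd t=\bR_\tau$, and $\int_\tau^T\|\bphi_t\|^2Y_t\,\dd t$ has all moments. Hence $\bphi$ is exact, and Lemma \ref{Lem_unbiased} applies.
\proofend

\medskip

With $\bN'_u:=(\bN_{\tau+su}-\bN_\tau)/s$ and $\bXi:=\int_0^1\bpsi_u(Y')\otimes\dd\bN'_u$, the error is
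\begin{equation}\label{error}
 \tth_T-\btheta=\int_0^\tau\bphi_t\otimes\dd\bN_t
 +\bigl(\bR_\tau\diag(1,s^{-1})\otimes\bI_2\bigr)\bXi .
\end{equation}
If $b\geq0$ and $q\geq2$, then Lemma \ref{Lem_key}(ii) and BDG give
\begin{equation}\label{Xi}
 \EE\bigl(\|\bXi\|^q\,\big|\,\cF_\tau\bigr)\leq C\ee^{C\sqrt{bs}},
\end{equation}
where $C$ does not depend on $T$.

We write $\xi_T=\Os(x_T)$ if $\|\xi_T\|_q=\mathrm{O}(x_T)$ as $T\to\infty$ for every $q\geq1$. By H\"older's inequality such bounds can be multiplied. A bound holds on an event if it holds after multiplication by the indicator of that event. Events are called negligible if their probabilities are $\mathrm{O}(T^{-p})$ for every $p$. If $\bXi=\Os(1)$, then \eqref{crude} and \eqref{error} give $\tth_T-\btheta=\Os(T^5)$. In that case a negligible event contributes $\Os(T^{-p})$ to the error for every $p$, and it can be discarded.

\section{Subcritical case}

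For $a>1/2$ and $b>0$ consider the positive definite matrix
\[
 \bG_\btheta:=\begin{bmatrix}b/\nu&-1\\-1&a/b\end{bmatrix}.
\]
By \cite[Theorem 7.1]{BenPap}, the model is locally asymptotically normal at rate $\sqrt T$, with information $\bG_\btheta\otimes\bS^{-1}$.

\begin{Thm}\label{Thm_sub}
If $a>1/2$ and $b>0$, then
\begin{equation}\label{exp_sub}
 \tth_T-\btheta=T^{-1}(\bG_\btheta^{-1}\otimes\bI_2)\bPsi(0,T)+\Os(T^{-2/3}).
\end{equation}
Consequently, $\sqrt T(\tth_T-\hth_T)\stoch\bzero$, and $\sqrt T(\tth_T-\btheta)\distr\cN_4(\bzero,\bG_\btheta^{-1}\otimes\bS)$ with convergence of all moments. In particular,
\[
 \lim_{T\to\infty}T\Cov(\tth_T)=\bG_\btheta^{-1}\otimes\bS=\lim_{T\to\infty}T\,\cI_T^{-1}.
\]
\end{Thm}

\noindent{\bf Proof.}
We have $Y_\tau\geq T/L^2$ or $Y_\tau\geq s-1$. Summing the tail bound of Lemma \ref{Lem_CIR}(i) over unit intervals, we get
\[
 \PP(s>x)\leq CT\ee^{-bT/L^2}+C\ee^{-bx}.
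\]
Since $s\leq T$ and $\sqrt T=\mathrm{o}(T/L^2)$, the mean of $\ee^{C'\sqrt s}$ is bounded in $T$ for every $C'$. So $s=\Os(1)$, and $\bXi=\Os(1)$ by \eqref{Xi}.

Let $A_T$ be the event on which $E_T$ occurs and
\[
 K(0,T)<T^2,\qquad s\leq\sqrt n,\qquad
 \|\bG(0,n)/n-\bG_\btheta\|\leq\frac1{2\|\bG_\btheta^{-1}\|}.
\]
Its complement is negligible. Indeed, $\PP(E_T^c)\leq Ct_0\ee^{-b\sqrt{t_0}}$, and the other three conditions are handled by Markov's inequality and Lemma \ref{Lem_CIR}(i).

We work on $A_T$, with $T$ large. Then $\bP=\bG_\btheta^{-1}+\Os(n^{-1/2})$, and hence
\[
 \bR_{T-n}=\bI_2-\frac{\bP\,\bG(n,T-n)}{T-2n}=\Os(n^{-1/2}).
\]
Moreover, $\|\bG(\tau,T)\|\leq\|\bG(T-\sqrt n,T)\|=\Os(\sqrt n)$. So $\bG(T-n,\tau)=n\bG_\btheta+\Os(\sqrt n)$, and
\[
 \bR_\tau=\bR_{T-n}\Bigl(\bI_2-\frac{\bP\,\bG(T-n,\tau)}n\Bigr)=\Os(n^{-1}).
\]
Thus the second term of \eqref{error} is $\Os(T^{-2/3})$. The first term equals
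\[
 \frac{(\bP\otimes\bI_2)\bPsi(n,T-n)}{T-2n}
 +\frac{(\bR_{T-n}\bP\otimes\bI_2)\bPsi(T-n,\tau)}n .
\]
By BDG, $\bPsi(0,T)=\Os(\sqrt T)$, while $\bPsi(0,n)$ and $\max_{T-n\leq t\leq T}\|\bPsi(T-n,t)\|$ are $\Os(\sqrt n)$. So the second summand is $\Os(n^{-1})$. The first summand differs from the main term of \eqref{exp_sub} by
\[
 \Os\bigl(n^{-1/2}T^{-1/2}+n^{1/2}T^{-1}+nT^{-3/2}\bigr)=\Os(T^{-2/3}).
\]
This proves \eqref{exp_sub}.

Since $\bG(0,T)/T\to\bG_\btheta$ in every $L^q$, the comparison with the MLE and the limit of $T\cI_T^{-1}$ follow from \eqref{MLE}. The limit law follows from Theorem \ref{Thm_CLT}. The moments converge because $\sqrt T(\tth_T-\btheta)=\Os(1)$.
\proofend

\section{Critical case}

Let $a>1/2$ and $b=0$. Then $\EE\int_0^TY_t\,\dd t\sim aT^2/2$, and $\EE K(0,T)\sim L/\nu$ by Lemma \ref{Lem_CIR}(ii). So the two diagonal blocks of $\cI_T^{-1}$ are asymptotic to $\nu\bS/L$ and $2\bS/(aT^2)$. By \cite[Theorem 8.1]{BenPap}, $\nu\bS$ is also the inverse information for $(a,\alpha)$, at rate $\sqrt L$, in the submodel where $(b,\beta)$ is known.

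\begin{Thm}\label{Thm_crit}
If $a>1/2$ and $b=0$, then
\begin{equation}\label{exp_crit}
 \begin{bmatrix}\widetilde a_T-a\\ \widetilde\alpha_T-\alpha\end{bmatrix}
 =\frac\nu L\int_0^T\frac{\dd\bN_t}{Y_t}+\Os(L^{-9/16}),\qquad
 \begin{bmatrix}\widetilde b_T\\ \widetilde\beta_T-\beta\end{bmatrix}=\Os(T^{-1}).
\end{equation}
Consequently, $\sqrt{\log T}\,(\widetilde a_T-a,\widetilde\alpha_T-\alpha)^\top\distr\cN_2(\bzero,\nu\bS)$ with convergence of all moments. The Cram\'er--Rao bound is thus attained asymptotically for $(a,\alpha)$, and up to a constant factor for $(b,\beta)$.
\end{Thm}

\noindent{\bf Proof.}
By \eqref{Xi}, we have $\bXi=\Os(1)$. Lemma \ref{Lem_CIR}(ii) gives
\[
 \PP(E_T)\leq2^{1-a\sqrt{t_0}/2},\qquad\PP(\tau>T/2)\leq2^{1-aL^2/4},\qquad K(0,T)=\Os(L).
\]
So the complement of $A_T:=E_T^c\cap\{\tau\leq T/2,\ K(0,T)<T^2\}$ is negligible.

On $A_T$, the second coordinate of $\bphi$ vanishes before $\tau$, and the second row of $\bR_\tau$ is $(0,1)$. By \eqref{error}, the error in $(b,\beta)$ has norm at most $2\|\bXi\|/T$ there. This proves the second part of \eqref{exp_crit}.

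Let $\rho:=\min\{T,\inf\{t\geq t_0:K(t_0,t)\geq\kappa\}\}$, and let $(r_1,r_2)$ be the first row of $\bR_\tau$. On $A_T$ we have $0\leq r_1\leq1$ and $0\leq r_2\leq T/\kappa$. Hence the error in $(a,\alpha)$ equals
\begin{equation}\label{first}
 \frac1\kappa\int_{t_0}^\rho\mathbf{1}_{\{t<\tau\}}\frac{\dd\bN_t}{Y_t}+\bm{\zeta},
 \qquad\text{where }\|\bm{\zeta}\|\leq\Bigl(r_1+\frac2\kappa\Bigr)\|\bXi\| .
\end{equation}
The variable $\kappa$ is $\cF_{t_0}$-measurable and at least $1$. So the first term has quadratic variation at most $\bS$, and \eqref{first} is $\Os(1)$. We may therefore also discard events whose probabilities are $\mathrm{O}(L^{-p})$ for every $p$.

Put $T':=T/t_0$. By Lemma \ref{Lem_CIR}(ii),
\[
 \nu\kappa/L=1-L^{-1/8}+\Os(L^{-1/4}),\qquad
 \nu K(t_0,T')/L=1+\Os(L^{-1/2}).
\]
For large $T$, Doob's inequality for the submartingale $Y$ gives
\[
 \PP(\tau<T')\leq(y_0+aT')L^2/T=\mathrm{O}(L^2\ee^{-\sqrt L}).
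\]
So we may assume that $\tau\geq T'$ and $L/(2\nu)\leq\kappa\leq K(t_0,T')$. On this event $\rho\leq\tau$ and $r_1=0$. Hence $\bm{\zeta}=\Os(L^{-1})$, and $1/\kappa=(\nu/L)(1+\Os(L^{-1/8}))$.

It remains to extend the integral in \eqref{first} from $[t_0,\rho]$ to $[0,T]$. We have
\[
 K(0,t_0)+K(\rho,T)=K(0,t_0)+\bigl(K(t_0,T)-\kappa\bigr)^+=\Os(L^{7/8}).
\]
By BDG, the integral of $Y_t^{-1}\,\dd\bN_t$ over $[0,t_0]\cup[\rho,T]$ is $\Os(L^{7/16})$, and the integral over $[0,T]$ is $\Os(L^{1/2})$. This proves the first part of \eqref{exp_crit}. Since $K(0,T)/L\stoch1/\nu$, Theorem \ref{Thm_CLT} gives the limit law, and \eqref{exp_crit} gives the convergence of moments.
\proofend

\begin{Rem}
The rate $T$ for $(b,\beta)$ holds uniformly in the range of slow mean reversion $0\leq b\leq h/T$, for each fixed $h$. Indeed, the law of $\bZ$ with parameter $(a,\alpha,b,\beta)$ has the density \eqref{density} with respect to the law with parameter $(a,\alpha,0,\beta-\varrho\sigma_2b)$. This density is at most $\ee^{h(y_0+a)}$, and the two parameters differ by $\mathrm{O}(1/T)$. The constants in Theorem \ref{Thm_crit} do not depend on $\beta$.
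\end{Rem}

\section{Supercritical case}

Let $a>1/2$ and $b<0$. Then $\cV_t:=\ee^{bt}Y_t$ converges almost surely to a positive limit $\cV$, see \cite{BarPap}. By \cite[Theorem 9.1]{BenPap}, the submodel with known $(a,\alpha)$ is locally asymptotically mixed normal at rate $\ee^{-bT/2}$, with information distributed as $\cV\bS^{-1}/|b|$.

In this submodel the feedback \eqref{feedback} is not needed. Put $\ell:=\sqrt L$,
\[
 \lambda_T:=\min\Bigl\{\ell,\frac{\log^+Y_{T-\ell}}{T-\ell}\Bigr\},\qquad
 w_t:=\frac{\ee^{-\lambda_T(T-t)}}{\int_0^\ell\ee^{-\lambda_Tu}\,\dd u},
\]
and
\[
 \bm{\eta}_T:=\int_{T-\ell}^T\frac{w_t}{Y_t}
 \left(\begin{bmatrix}a\\ \alpha\end{bmatrix}\dd t-\dd\bZ_t\right).
\]

\begin{Thm}\label{Thm_super}
Let $a>1/2$ and $\alpha$ be known. Then $\bm{\eta}_T$ has mean $(b,\beta)^\top$ and finite variance for all $(b,\beta)\in\RR^2$. If $b<0$, then $\bm{\eta}_T$ differs from the MLE of the submodel by $\mathrm{o}_{\PP}(\ee^{bT/2})$, and
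\[
 \ee^{-bT}\Cov(\bm{\eta}_T)\to|b|\EE(1/\cV)\,\bS,
\]
which is the mean of the inverse information.
\end{Thm}

\noindent{\bf Proof.}
The weights are $\cF_{T-\ell}$-measurable and bounded by $\ee\ell$, and $\int_{T-\ell}^Tw_t\,\dd t=1$. So the error is $-\int_{T-\ell}^Tw_tY_t^{-1}\,\dd\bN_t$. The variable $Y_t$ is a multiple of a noncentral chi-square variable with $4a>2$ degrees of freedom, so $\EE(1/Y_t)$ is bounded on $[T-\ell,T]$. Hence the error is centred, with covariance $\EE(\int_{T-\ell}^Tw_t^2Y_t^{-1}\,\dd t)\,\bS$.

Let $b<0$. Then $\cV_t$ is $(1-\ee^{bt})/(4|b|)$ times such a chi-square variable, whose noncentrality is bounded for $t\geq1$. So $(\cV_t)_{t\geq1}$ is bounded in $L^1$, and $(1/\cV_t)_{t\geq1}$ is bounded in $L^p$ for some $p>1$. Therefore $\EE(1/\cV_t)\to\EE(1/\cV)$, and the event $A_T:=\{|\log\cV_{T-\ell}|\leq\sqrt T\}$ satisfies $\PP(A_T^c)\leq C\ee^{-\sqrt T}$.

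On $A_T$ we have $\lambda_T=|b|+\mathrm{O}(T^{-1/2})$. Hence $w_t=|b|\ee^{b(T-t)}(1+\mathrm{o}(1))$, uniformly on $[T-\ell,T]\times A_T$. In
\[
 \ee^{-bT}\EE\int_{T-\ell}^T\frac{w_t^2}{Y_t}\,\dd t
 =\EE\int_{T-\ell}^T\frac{w_t^2\,\ee^{-b(T-t)}}{\cV_t}\,\dd t,
\]
the contribution of $A_T$ therefore tends to $|b|\EE(1/\cV)$. By H\"older's inequality, the contribution of $A_T^c$ is at most $C\ell^3\ee^{|b|\ell}\PP(A_T^c)^{1-1/p}$, which tends to $0$.

The error of the MLE is $-\bN_T/\int_0^TY_t\,\dd t$. Put $c_T:=|b|\ee^{bT}/\cV_{T-\ell}$. Then $c_T\int_0^TY_t\,\dd t\stoch1$, and $w_t/(c_TY_t)\stoch1$ uniformly on $[T-\ell,T]$. Comparing quadratic variations, we see that both errors equal $-c_T(\bN_T-\bN_{T-\ell})+\mathrm{o}_{\PP}(\ee^{bT/2})$.
\proofend

\begin{Rem}\label{Rem_super}
When all four parameters are unknown, efficiency in distribution can be obtained by randomization. Let $\xi$ be an independent Bernoulli variable with mean $1/T$. Let $A$ be the event on which $Y_T\geq T^2$ and $\hth_T$ exists and has norm at most $T$. Then
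\[
 \tth_T+\mathbf{1}_A(1-T\xi)(\hth_T-\tth_T)
\]
is unbiased on $\Theta$ and has all moments. Let $a>1/2$. For $b\geq0$ the event $A$ is negligible, so Theorems \ref{Thm_sub} and \ref{Thm_crit} remain valid. For $b<0$ the MLE is tight \cite[Section 7]{BarPap}, so the new estimator equals the MLE with probability tending to $1$. This device gives no convergence of moments for $b<0$. Whether one unbiased estimator can be efficient in mean square for both signs of $b$ remains open.
\end{Rem}

\appendix

\vspace*{5mm}

\noindent{\bf\Large Appendix}

\section{Moment estimates and a limit theorem}

The following estimates are of a standard kind. We include the proofs for completeness.

\begin{Lem}\label{Lem_CIR}
Let $Y$ solve the first equation of \eqref{Heston} with $\sigma_1=1$, $a>1/2$ and $y_0>0$, and let $q\geq1$.
\begin{enumerate}
\item[{\rm(i)}] If $b>0$, then for all $t,x,u\geq0$ and $w\geq u+1$,
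\[
 \PP\Bigl(\max_{[t,t+1]}Y\geq x\Bigr)\leq C\ee^{-bx},\qquad
 \|\bG(u,w)-(w-u)\bG_\btheta\|_q\leq C\sqrt{w-u}.
\]
\item[{\rm(ii)}] If $b=0$, then each $K(0,t)$ has a finite exponential moment, and for all $t\geq2$ and $x>0$,
\[
 \PP\Bigl(\max_{[0,t]}Y<x\Bigr)\leq2^{1-at/(2x)},\qquad
 \|\nu K(0,t)-\log t\|_q\leq C\sqrt{\log t}.
\]
\end{enumerate}
\end{Lem}

\noindent{\bf Proof.}
The process $Y$ stays positive, and It\^o's formula gives
\begin{equation}\label{logY}
 \nu K(u,w)=b(w-u)+\log\frac{Y_w}{Y_u}-\int_u^w\frac{\dd W_t}{\sqrt{Y_t}} .
\end{equation}
Let $\xi:=\sup_{w\geq u}\bigl(-\int_u^wY_t^{-1/2}\,\dd W_t-\frac\nu2K(u,w)\bigr)$. The exponential martingale inequality gives $\PP(\xi\geq x)\leq\ee^{-\nu x}$, and \eqref{logY} yields
\begin{equation}\label{Kbound}
 \frac\nu2K(u,w)\leq b(w-u)+\log\frac{Y_w}{Y_u}+\xi .
\end{equation}

(i) Let $\mathcal{A}$ be the generator of $Y$, and let $g(y):=\ee^{by}+y^{-\nu}$. Then
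\[
 \mathcal{A}g(y)=\ee^{by}\Bigl(ab-\frac{b^2y}2\Bigr)+\nu y^{-\nu}\Bigl(b-\frac\nu{2y}\Bigr)\leq C-g(y).
\]
Hence $\sup_t\EE g(Y_t)<\infty$, and $g(Y_r)+C(t+1-r)$, $r\in[t,t+1]$, is a non-negative supermartingale. The maximal inequality gives the tail bound. Also, $Y_t$ and $\log Y_t$ are bounded in every $L^q$, so $\|K(u,w)\|_q\leq C(w-u)$ by \eqref{Kbound}. The estimate for $\bG$ follows by applying BDG to \eqref{logY} and to
\[
 b\int_u^wY_t\,\dd t=a(w-u)-Y_w+Y_u+\int_u^w\sqrt{Y_t}\,\dd W_t .
\]

(ii) Optional stopping for $Y_t-at$ shows that the mean time to reach $x$ from any lower point is at most $x/a$. So in each interval of length $2x/a$ the level is reached with conditional probability at least $1/2$. This gives the first bound.

The variable $4Y_t/t$ is noncentral chi-square, with $4a$ degrees of freedom and noncentrality $4y_0/t$. Hence $\log(Y_t/t)$, $t\geq2$, is bounded in every $L^q$. Now \eqref{Kbound} gives the exponential moment and the bound $\|K(0,t)\|_q\leq C\log t$. Applying BDG to \eqref{logY} completes the proof.
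\proofend

\medskip

The next statement is a special case of van Zanten \cite[Theorem 4.1]{Zan}.

\begin{Thm}\label{Thm_CLT}
Let $\bm{M}$ be a $d$-dimensional continuous local martingale with $\bm{M}_0=\bzero$. Suppose that $\langle\bm{M}\rangle_T/x_T\stoch\bm{\Sigma}$, where the numbers $x_T\to\infty$ and the matrix $\bm{\Sigma}$ are non-random. Then $\bm{M}_T/\sqrt{x_T}\distr\cN_d(\bzero,\bm{\Sigma})$.
\end{Thm}

\end{document}
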